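# Division of Roles in Deterministic Broadcast Control: Gain Ratios as Marginal Costs

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the smooth broadcast controller of Amano, Jimbo, and Fujimoto, each agent integrates a common tracking error with one gain upward and another downward. Every feasible split of the demand is an equilibrium. This paper asks which split is selected when the demand keeps fluctuating. When each agent's ratio of downward to upward gain is nondecreasing in its state, we show that this ratio acts as a marginal cost. The closed-loop results concern strictly positive real plants whose reflection coefficient $r$ satisfies $\max(\lambda,1/\lambda)r^2<1$, where $\lambda$ is the optimal marginal cost. For such plants, a vanishing, square-integrable fluctuation with non-integrable reference increments yields exact tracking and optimal dispatch. This holds from every initial state and for gains of any size. For distinct constant ratios and saturated linear outputs, a decaying sinusoid gives the rate $O(1/t)$. Strict positive realness alone is not enough: with constant gains and nonnegative outputs, the controller tracks for all such plants if and only if the two gains of each active agent coincide. This corrects the original stability theorem and shows that our condition has the right order as the ratios approach one.

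*Index Terms*—Broadcast control, division of roles, economic dispatch, passivity, periodic solutions

## I. INTRODUCTION

Generators that supply one load and motors that drive one shaft must decide how to divide the work. In broadcast control, they do so from a single common signal, without exchanging messages. Earlier methods used random decisions to differentiate the agents [2], [3]. Amano, Jimbo, and Fujimoto [1] introduced a deterministic alternative, the autonomous smooth switching controller (ASSC), in which the integral gain of an agent depends on its direction of motion. A version of it has been applied to aerial transportation [4].

The gains of the ASSC are meant to make some agents tend to work and others tend to stop. However, the resulting roles are examined in [1] only by simulation. An equilibrium analysis cannot identify them, because every agent freezes when the error is zero.

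This indeterminacy is well known in frequency control, where decentralized integrators generally fail to share the load optimally [5]. One remedy is to integrate centrally and broadcast a price [6]. Another is to use leaky integrators, which restore sharing but leave a steady-state error [7].

Unequal rates of increase and decrease offer a third remedy. They produce fair shares in congestion control [8], and a randomized version optimizes long-term average allocations [9]. The closest work is that of Mudumbai, Dasgupta, and Cho [10]. They build sign-dependent gains from the derivatives of smooth, strictly convex costs and show, for a discrete-time power balance model, that recurring imbalances equalize the marginal costs. The idea that imbalance can drive dispatch is therefore not new.

These results do not cover the ASSC. Its gains are not built from a cost, its outputs saturate, and its error passes through a dynamic plant. The last point matters because unequal gains can sustain oscillations. Each ASSC integrator is also a Duhem hysteresis operator driven by the integrated error. Stability results for such operators [11] do not address how several of them divide a demand.

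This paper determines the division of roles for agents with nondecreasing gain ratios. Its contributions are the following.

1) The agents satisfy a dissipation inequality whose dissipation rate measures their excess cost, with the gain ratios as marginal costs. If the optimum is unique, the total input converges to the demand, and the error is not integrable, then the roles converge to that optimum, whatever the plant.

2) For strictly positive real (SPR) plants satisfying one further frequency condition, we prove global tracking and optimal dispatch under suitable vanishing fluctuations. Saturation and linear or nonsmooth convex costs are allowed. The condition involves neither the number of agents nor the size of the gains.

3) For constant gains and nonnegative outputs, any asymmetry in the active range produces a periodic tracking error with some third-order SPR plant. Hence Theorem 2 of [1] does not hold as stated.

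Section II sets up the model, and Section III states the results. Section IV applies them to the example of [1]. Sections V and VI discuss their scope, and the Appendix contains the proofs.

## II. PROBLEM FORMULATION

### A. Controlled System

The plant is the single-input, single-output system
$$\dot x_p=A_px_p+b_pu_p,\qquad y_p=c_px_p+d_pu_p,\qquad u_p=\sum_{i=1}^m u_i,\tag{1}$$
with transfer function $G$.

**Assumption 1:** The system (1) is minimal and SPR. That is, $A_p$ is Hurwitz, $\operatorname{Re}G(j\omega)>0$ for all real $\omega$, and either $d_p>0$, or $d_p=0$ and $\lim_{\omega\to\infty}\omega^2\operatorname{Re}G(j\omega)>0$.

Such a plant is minimum phase and has relative degree at most one. Hence
$$1/G(s)=\theta s+M(s),\qquad\theta\ge0,\tag{2}$$
where $M$ is proper and stable, and $\inf_\omega\operatorname{Re}M(j\omega)>0$. We define the *reflection coefficient*
$$r\triangleq\inf_{\tau>0}\ \sup_{\omega\in\mathbb R}\left|\frac{M(j\omega)-\tau}{M(j\omega)+\tau}\right|.\tag{3}$$
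Assumption 1 implies $r<1$. A first-order lag has $r=0$.

**Assumption 2:** The reference $y_r$ is the output of a copy of (1) with input $u_r+w(t)$. The demand $u_r$ is constant, and the fluctuation $w$ is bounded and continuous.

The setting of [1] is $w=0$. One may also regard $w$ as a load acting at the plant input.

Let $e=y_r-y_p$ and $e^\pm=\max(\pm e,0)$. Agent $i$ has a phase $\varphi_i$ and obeys
$$\dot\varphi_i=a_i(\varphi_i)e^+-b_i(\varphi_i)e^-,\qquad u_i=\sigma_i(\varphi_i).\tag{4}$$
The ASSC with phase-dependent gains $\underline k_i\le\overline k_i$ is a special case. There, $(a_i,b_i)=(\underline k_i,\overline k_i)$ for $\varphi_i>0$, the two gains are interchanged for $\varphi_i<0$, and both equal $\underline k_i$ at zero.

**Assumption 3:** The gains $a_i,b_i$ lie between two positive constants and have finitely many discontinuities. The function $\sigma_i$ is Lipschitz, equals $U_{ni}$ for $\varphi_i\le\varphi_{ni}$, equals $U_{pi}>U_{ni}$ for $\varphi_i\ge\varphi_{pi}$, and increases strictly in between. The demand satisfies $\sum_iU_{ni}\le u_r\le\sum_iU_{pi}$.

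**Assumption 4:** Each gain ratio $\rho_i\triangleq b_i/a_i$ is nondecreasing on $\mathbb R$.

Assumption 4 holds for every ASSC whose gains are constant on each side of zero, including the one simulated in [1].

Solutions are locally absolutely continuous and satisfy the equations almost everywhere. At almost every time at which $\varphi_i$ is at a discontinuity of its gains, $\dot\varphi_i=0$ and hence $e=0$. Thus Filippov solutions, which exist for all $t\ge0$, are solutions in this sense. The same observation justifies the chain rule below.

### B. Control Objective

We associate with agent $i$ the convex cost
$$J_i(u_i)\triangleq\int_{U_{ni}}^{u_i}\rho_i\big(\sigma_i^{-1}(z)\big)\,dz,\tag{5}$$
where the inverse is taken on $[\varphi_{ni},\varphi_{pi}]$. With $\mathbf u=(u_1,\dots,u_m)$, the dispatch problem is
$$\text{minimize } J(\mathbf u)=\sum_iJ_i(u_i)\quad\text{subject to}\quad\sum_iu_i=u_r,\quad U_{ni}\le u_i\le U_{pi}.\tag{6}$$

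Let $\mathbf u^*$ be a minimizer and $J^*$ the minimum. A *price* is a Lagrange multiplier $\lambda>0$, so that $u_i^*$ minimizes $J_i(z)-\lambda z$ on $[U_{ni},U_{pi}]$ for every $i$. By convexity, there is a price between the infimum and the supremum of the marginal costs. The supply mismatch and the excess cost are
$$v\triangleq u_p-u_r,\qquad\Delta\triangleq J(\mathbf u)-J^*-\lambda v\ge0.\tag{7}$$

We speak of a *merit-order design* if, on $(\varphi_{ni},\varphi_{pi})$, each $\sigma_i$ is affine and each $\rho_i$ is constant, and these constants are distinct. The minimizer is then unique and loads the agents in increasing order of $\rho_i$.

We ask when the unmodified law (4) meets the following specifications from every initial state.

**Specification 1:** $e\to0$ and $u_p\to u_r$.

**Specification 2:** $J(\mathbf u)\to J^*$.

When $w=0$, every feasible split is an equilibrium, so some excitation is needed. We call the reference *fluctuating* if
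$$\int_0^\infty|y_r(t+h)-y_r(t)|\,dt=\infty\quad\text{for some }h>0.\tag{8}$$
A sinusoidal $w$ of any nonzero amplitude gives such a reference. So does $w=\sin t/(1+t)$.

## III. DIVISION OF ROLES UNDER A BROADCAST SIGNAL

### A. Gain Ratios as Marginal Costs

The analysis in [1] uses the supply rate $ve$. We instead weight negative errors by the price:
$$f_\lambda(e)\triangleq e^+-\lambda e^-.$$

**Lemma 1.** Under Assumptions 3 and 4, let $\lambda$ be a price and let $\rho_{\max}=\max_i\sup\rho_i$. There is a function $V(\varphi)\ge0$ such that, for every continuous signal $e$, the agents (4) satisfy
$$\dot V\le v f_\lambda(e)-\frac{|e|\,\Delta}{1+\rho_{\max}}.\tag{9}$$

*Proof.* Given in Appendix A.1. □

Thus an error of either sign dissipates stored energy whenever the excess cost is positive. The first consequence requires no plant model.

**Theorem 1.** Suppose that Assumptions 3 and 4 hold and that (6) has a unique minimizer. There is a function $\gamma$, with $\gamma(\delta)\to0$ as $\delta\to0$, that has the following property. For every continuous $e\notin L^1$ and every solution of (4) with $\limsup_{t\to\infty}|v|<\delta$,
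$$\limsup_{t\to\infty}\|\mathbf u-\mathbf u^*\|\le\gamma(\delta).$$
For a merit-order design, $\gamma$ can be taken linear.

*Proof.* Given in Appendix A.2. □

### B. Tracking and Dispatch in Closed Loop

To close the loop, we make the plant dissipative for the same supply rate. This is ensured by
$$\max(\lambda,1/\lambda)\,r^2<1.\tag{10}$$
For $\lambda=1$, condition (10) follows from Assumption 1.

**Theorem 2.** Suppose that Assumptions 1–4 hold and that some price satisfies (10). Then every solution has the following properties.

(a) If $w\in L^2$ and $w\to0$, Specification 1 holds. If the reference is also fluctuating, Specification 2 holds.

(b) If (6) has a unique minimizer, the reference is fluctuating, and $\limsup_{t\to\infty}|w|<\delta$, then
$$\limsup_{t\to\infty}\big(|e|+\|\mathbf u-\mathbf u^*\|\big)\le\tilde\gamma(\delta).$$
The function $\tilde\gamma$ is independent of $w$ and of the initial state, and $\tilde\gamma(\delta)\to0$ as $\delta\to0$. For a merit-order design, it can be taken linear.

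(c) For a merit-order design and $w=\alpha\sin(\omega_0t)/(1+t)$, with $\alpha,\omega_0>0$,
$$|e(t)|+\|\mathbf u(t)-\mathbf u^*\|=O(1/t).$$

*Proof.* Given in Appendix A.3. □

Theorem 2 also gives a design rule. Let $U_{ni}=\varphi_{ni}=0$, and let the true costs $\tilde J_i$ be convex and piecewise $C^1$, with slopes in $[0,L]$. Choose arbitrary constants $\underline k_i>0$, and choose $\kappa>0$ with $(1+\kappa L)r^2<1$. Set
$$\overline k_i(\varphi_i)=\underline k_i\big(1+\kappa\tilde J_i'(\sigma_i(\varphi_i))\big)\quad\text{for }\varphi_i>0,\tag{11}$$
using left derivatives, and set $\overline k_i=\underline k_i$ otherwise.

On the feasible set, $J$ then differs from $\kappa\sum_i\tilde J_i$ by a constant, and there is a price in $[1,1+\kappa L]$. Therefore, for any plant satisfying Assumption 1, this ASSC minimizes the true cost under the fluctuations of Theorem 2(a). Each agent needs only its own cost and the common number $\kappa$.

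### C. Limits of Positive Realness

Condition (10) cannot be omitted, even when $w=0$ and only tracking is required.

**Theorem 3.** Consider an ASSC satisfying Assumption 3, with $U_{ni}=\varphi_{ni}=0$ and gains that are constant on each side of zero. Let $\rho\ge1$ be the largest of the ratios $\overline k_i/\underline k_i$ on $\varphi_i>0$, and let $w=0$.

(a) The error tends to zero for every plant satisfying Assumption 1, every feasible demand, and every initial state if and only if $\rho=1$. If $\rho>1$, there are a third-order SPR plant, a strictly feasible demand, and a solution whose error is periodic and not identically zero.

(b) The error always tends to zero if the plant satisfies Assumption 1 and $r<1-(\rho-1)/2$. Conversely, for $1<\rho\le2$, the third-order plant in (a) can be chosen with $r\le1-c(\rho-1)$. The constant $c>0$ depends only on the functions $\sigma_i$ and the gains $\underline k_i$.

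*Proof.* Given in Appendix A.4. □

Theorem 2 of [1] asserts tracking for all SPR plants, so it is contradicted by part (a). The gap is in equation (A.34) of [1]. There, the integral of the positive part of a derivative is telescoped as if it were the integral of the derivative itself. Our counterexample does not concern the discontinuous controller in Theorem 1 of [1].

## IV. EXAMPLES

The conclusions in this section are calculated from the theorems. No simulation is used.

### A. Conditions

The example of [1] has ten agents with outputs in $[0,3]$, a saturated linear $\sigma_i$, and ratios $\rho_i=1+0.2(i-1)$ for $\varphi_i>0$. It is a merit-order design. Its plant is
$$G(s)=\frac{75s+4900}{s^2+98s+4900}.$$
Here $\theta=1/75$ and
$$\frac{M(s)-2/3}{M(s)+2/3}=\frac{4900-52s}{24500+248s}.$$
Thus $r\le13/62$, and (10) holds for all prices in $[1,22]$. The largest ratio is $2.8$, so Theorem 2 proves tracking for this example. By Theorem 3, the same ten agents fail to track with another SPR plant.

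### B. Selected Roles

Under a fluctuating reference with $|w|\le\delta$, the outputs eventually lie within $O(\delta)$ of the following values.

| Situation | Output 3 | Output 1 | Output 0 | Price |
|---|---|---|---|---|
| $u_r=10$ | agents 1–3 | agent 4 | agents 5–10 | 1.6 |
| $u_r=28$ | agents 1–9 | agent 10 | none | 2.8 |
| $u_r=10$, agents 1–5 failed | agents 6–8 | agent 9 | agent 10 | 2.6 |

The first row agrees with the steady state reported in [1].

In that example, a large $\underline k_i$ happens to accompany a small ratio. To separate the two effects, keep the plant and $\sigma_i$, and take $u_r=2$ and two agents with $(\underline k_i,\overline k_i)=(10,20)$ and $(1,1.2)$. From zero phases, a positive error raises the first output ten times faster than the second. Nevertheless, small fluctuations eventually bring the outputs close to $(0,2)$.

## V. DISCUSSION

For given $\sigma_i$, the sizes of the gains govern how a sudden change of demand is first shared. Their ratios govern where the load moves afterward. In the class of Theorem 3, a controller that tracks for every SPR plant has $J$ constant on the feasible set. Any preference expressed through the ratios therefore costs some robustness, and Theorem 3(b) determines this cost up to a constant factor near $\rho=1$.

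Sorting can also cause windup. With constant gains and positive phases,
$$\frac d{dt}\left(\frac{\varphi_i}{\underline k_i}-\frac{\varphi_k}{\underline k_k}\right)=(\rho_k-\rho_i)e^-.$$
The phase of a cheap agent can thus keep growing after its output saturates, which delays its response to a later fall in demand. The theorems allow such unbounded phases. They also allow $\rho_i$ to be increased beyond $\varphi_{pi}$ to oppose this drift, since doing so changes neither (6) nor (10).

## VI. CONCLUSION

For nondecreasing gain ratios and plants satisfying Assumption 1 and (10), small fluctuations of the demand make the ASSC select an economic dispatch whose marginal costs are the gain ratios. The same asymmetry prevents strict positive realness from guaranteeing tracking by itself.

We have not shown that (10) is necessary for an individual plant, or that the periodic solutions of Theorem 3 are attracting. Nonmonotone ratios, which correspond to nonconvex costs, remain to be studied.

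## APPENDIX

In A.1–A.3, the letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on time, on $\delta$, or on the initial state.

### A.1 Proof of Lemma 1

Let $\varphi_i^*=\sigma_i^{-1}(u_i^*)\in[\varphi_{ni},\varphi_{pi}]$. We recenter and reweight the storage function of [1]:
$$V=\sum_iV_i,\qquad V_i=\int_{\varphi_i^*}^{\varphi_i}\big(\sigma_i(z)-u_i^*\big)\frac{1+\lambda}{a_i(z)+b_i(z)}\,dz.$$
Since $0\le\sigma_i'\le C$, the weight is at least $c\sigma_i'(z)$ almost everywhere. Hence
$$V\ge c\|\mathbf u-\mathbf u^*\|^2.\tag{A.1}$$

Checking the two signs of $e$ gives
$$\frac{1+\lambda}{a_i+b_i}\,\dot\varphi_i=f_\lambda(e)-\frac{\rho_i-\lambda}{1+\rho_i}|e|.$$
Therefore
$$\dot V=vf_\lambda(e)-|e|\sum_i\frac{(u_i-u_i^*)(\rho_i(\varphi_i)-\lambda)}{1+\rho_i(\varphi_i)}.\tag{A.2}$$

If $u_i^*<z<u_i$, optimality and Assumption 4 give $\lambda\le\rho_i(\sigma_i^{-1}(z))\le\rho_i(\varphi_i)$. If $u_i<z<u_i^*$, both inequalities are reversed. In either case,
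$$0\le\int_{u_i^*}^{u_i}\big(\rho_i(\sigma_i^{-1}(z))-\lambda\big)dz\le(u_i-u_i^*)(\rho_i(\varphi_i)-\lambda).$$
These integrals sum to $\Delta$, so (A.2) implies (9). □

### A.2 Proof of Theorem 1

*Step 1: Bounding the storage.* Put $E_0=\Delta+|v|$ and
$$\chi(z)=\sup\{V(\varphi):E_0\le z\}\in[0,\infty].$$
As a function of $\mathbf u$, $E_0$ is continuous on a compact box and vanishes only at $\mathbf u^*$. Thus $E_0\to0$ forces $\mathbf u\to\mathbf u^*$.

Let $|u_i-u_i^*|$ be sufficiently small. If $\varphi_i\notin[\varphi_{ni},\varphi_{pi}]$, then $u_i$ and $u_i^*$ equal the same output limit, and $V_i=0$. Otherwise,
$$V_i\le C|u_i-u_i^*|\,|\varphi_i-\varphi_i^*|\le C|u_i-u_i^*|.\tag{A.3}$$
Hence $\chi(z)\to0$ as $z\to0$.

For a merit-order design, $\Delta=\sum_i|\rho_i-\lambda||u_i-u_i^*|$, with $\rho_i$ the constant ratios. At most one coefficient vanishes, and the corresponding deviation is determined by $v$ and the other deviations. Thus $\|\mathbf u-\mathbf u^*\|\le CE_0$. Since $\sigma_i$ is affine, the first inequality of (A.3) gives $\chi(z)\le Cz^2$ for small $z$.

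*Step 2: Comparison.* Suppose that nonnegative functions $Y,E$ satisfy, for $t\ge t_0$,
$$\dot Y\le-c|e|(E-K\delta),\qquad Y\le X(E),\tag{A.4}$$
where $K,\delta>0$, $X$ is nondecreasing, and $X(2K\delta)<\infty$. Whenever $Y>X(2K\delta)$, we have $E>2K\delta$, and so
$$\dot Y\le-\tfrac c2|e|E\le-cK\delta|e|.\tag{A.5}$$
Once the inequality $Y\le X(2K\delta)$ holds, it therefore persists. If $e\notin L^1$, it holds after a finite time.

By (9), once $|v|\le\delta$, (A.4) holds with $Y=V$, $E=E_0$, $X=\chi$, and a fixed $K$. By (A.1), we may take $\gamma(\delta)=C\sqrt{\chi(2K\delta)}$ for small $\delta$. Larger $\delta$ are covered by the boundedness of $\mathbf u$. □

### A.3 Proof of Theorem 2

*Step 1: Storage for the plant.* The error is the output of a copy of (1) with input $w-v$. By (2), this system has the normal form
$$\dot\xi=F\xi+ge,\qquad y=l\xi+\mu e,\qquad w-v=\theta\dot e+y.\tag{A.6}$$
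Here $(F,g,l,\mu)$ realizes $M$, $F$ is Hurwitz, and $\mu>0$. Terms containing $\theta$ are absent if $\theta=0$, and $\xi$ is absent if $M$ is constant.

Let $\lambda_-=\min(1,\lambda)$ and $\lambda_+=\max(1,\lambda)$. We have $f_\lambda(e)=\frac{1+\lambda}2e+\frac{1-\lambda}2|e|$ and $2\tau|ye|\le y^2+\tau^2e^2$. Hence
$$yf_\lambda(e)\ge Q(\xi,e)\triangleq\frac{\lambda_-(y+\tau e)^2-\lambda_+(y-\tau e)^2}{4\tau}.$$
By (10), we can choose $\tau>0$ so that $\lambda_-|M+\tau|^2>\lambda_+|M-\tau|^2$ on the imaginary axis, including infinity.

We use the strict Kalman–Yakubovich–Popov lemma [12] in the following form. Suppose that $F$ is Hurwitz and that the Hermitian extension of $Q$ is positive at $((j\omega I-F)^{-1}g,1)$ for all $\omega\in\mathbb R\cup\{\infty\}$. Then $Q-2\xi^TP(F\xi+ge)$ is positive definite for some symmetric $P$.

Our choice of $\tau$ gives this hypothesis. Since $Q(\xi,0)\le0$, we have $F^TP+PF<0$, and hence $P>0$. The Popov-type function $S=\frac\theta2ef_\lambda(e)+\xi^TP\xi$ therefore satisfies
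$$\dot S\le(w-v)f_\lambda(e)-c(e^2+|\xi|^2).$$
With $W=S+V$, Lemma 1 gives
$$\dot W\le\lambda_+|w||e|-c\big(|e|\Delta+e^2+|\xi|^2\big).\tag{A.7}$$
Moreover,
$$|e|+\|\mathbf u-\mathbf u^*\|\le C\big(\sqrt W+|w|\big).\tag{A.8}$$
For $\theta>0$, this follows from (A.1) and the form of $S$. For $\theta=0$, use also $\mu e=w-v-l\xi$.

*Step 2: Including the supply mismatch.* For $\delta\ge0$, put
$$q=\operatorname{sgn}(v)(|v|-\delta)^+,\qquad w_\delta=(|w|-\delta)^+.$$
Then $|\dot q|\le|\dot v|\le C|e|$ and $q(w-v)\le-q^2+|q|w_\delta$. By (A.6), also when $\theta=0$,
$$\frac d{dt}(\theta qe)=\theta\dot qe+q(w-v-y)\le-\tfrac12q^2+C(e^2+|\xi|^2+w_\delta^2).$$

Let $W_\delta=W+\nu\theta qe$. Since $q^2\le v^2\le CV$, a sufficiently small $\nu>0$, independent of $\delta$, gives $\frac12W\le W_\delta\le\frac32W$. Decreasing $\nu$ if necessary, and using $|w|\le\delta+w_\delta$ and Young's inequality in (A.7), we obtain
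$$\dot W_\delta\le\lambda_+\delta|e|-c\big(|e|\Delta+e^2+|\xi|^2+q^2\big)+Cw_\delta^2.\tag{A.9}$$

*Step 3: Excitation.* The vector $\dot x_p$ is the state of the stable system (1) driven by $\dot u_p$, and $|\dot u_p|\le C|e|$. Thus
$$\int_{t_0}^{t_1}|\dot y_p|\,dt\le C\Big(|\dot x_p(t_0)|+\int_{t_0}^{t_1}|e|\,dt\Big).$$
Since $y_r=y_p+e$, it follows that
$$\int_{t_0}^{t_1-h}|y_r(t+h)-y_r(t)|\,dt\le C(1+h)\Big(|\dot x_p(t_0)|+\int_{t_0}^{t_1}|e|\,dt\Big).\tag{A.10}$$
In particular, a fluctuating reference implies $e\notin L^1$.

*Step 4: Part (a).* Integrating (A.9) with $\delta=0$ gives $v\in L^2$ and $|e|\Delta\in L^1$. The input $w-v$ is bounded, so $e$ and $\dot v$ are bounded. Barbalat's lemma gives $v\to0$. Then $w-v\to0$, and stability of the plant gives $e\to0$.

Next, $|\dot\Delta|\le C|e|$, so the derivative of $\Delta^2$ is integrable and $\Delta$ has a limit. If the reference is fluctuating, then $e\notin L^1$, and $|e|\Delta\in L^1$ forces this limit to be zero. By (7), $J(\mathbf u)\to J^*$.

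*Step 5: Part (b).* Put $E=E_0+|e|+|\xi|$. We have $|q|\ge|v|-\delta$ and
$$e^2+|\xi|^2+q^2\ge\tfrac12|e|(|e|+|\xi|+|q|).$$
Once $|w|\le\delta$, (A.9) therefore gives (A.4) with $Y=W_\delta$, a fixed $K$, and $X(z)=Cz^2+\frac32\chi(z)$. For a merit-order design, we may instead take $X(z)=Cz^2$ below a fixed threshold and $X(z)=\infty$ above it.

For small $\delta$, the comparison in A.2 shows that eventually $W\le2X(2K\delta)$. Then (A.8) proves (b). For larger $\delta$, use the boundedness of $\mathbf u$ and the estimate $\limsup|e|\le C(1+\delta)$, which follows from stability of the plant.

*Step 6: Part (c).* Since the plant is exponentially stable,
$$y_r(t)=G(0)u_r+\frac{\alpha\operatorname{Im}\big(G(j\omega_0)\exp(j\omega_0t)\big)}{1+t}+O(t^{-2}),$$
and $G(j\omega_0)\ne0$. Take $h=\pi/\omega_0$, $t_0=T$, and $t_1=2T$. The left side of (A.10) then tends to a positive constant as $T\to\infty$. In particular, the reference is fluctuating.

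Step 5 applies for every small $\delta>0$, so $W\to0$. Hence $u_p\to u_r$ and $\dot x_p\to0$. By (A.10),
$$\liminf_{T\to\infty}\int_T^{2T}|e|\,dt>0.\tag{A.11}$$

Now set $\delta=\alpha/T$, so that (A.4) holds for $t\ge T$. The merit-order choice of $X$ gives $E\ge c\min(1,\sqrt{W_\delta})$. If $W_\delta>X(2K\delta)$ throughout $[T,2T]$, then (A.5) yields
$$\frac d{dt}\big(W_\delta+2\sqrt{W_\delta}\big)\le-c|e|$$
on that interval. Since $W_\delta(T)\le\frac32W(T)\to0$, this contradicts (A.11) for large $T$. The bound $W_\delta\le X(2K\delta)$ is therefore reached by time $2T$, and it persists. Thus $W(2T)=O(T^{-2})$, and (A.8) proves (c). □

### A.4 Proof of Theorem 3

Assumption 4 holds, and there is a price in $[1,\rho]$. By Theorem 2(a), tracking holds whenever $r<\rho^{-1/2}$. This covers all SPR plants when $\rho=1$. It also proves the first claim of (b), since $\rho^{-1/2}\ge1-(\rho-1)/2$.

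For the remaining claims, we perturb a conservative oscillation by a Melnikov-type argument.

*Step 1: Reduction to one agent.* Let agent $m$ have ratio $\rho$. All gains below refer to positive phases. Put
$$\psi=\varphi_m/\underline k_m,\qquad\hat\sigma(\psi)=\sigma_m(\underline k_m\psi),\qquad f=f_\rho.$$
The function $\hat\sigma$ reaches its upper limit $U=U_{pm}$ at $\psi_p=\varphi_{pm}/\underline k_m$. Take $u_r=\sum_{i<m}U_{pi}+p$, with $0<p<U$.

It suffices to find a periodic solution with $\psi>0$ when the other outputs are held at $U_{pi}$. Indeed, $\dot\varphi_i/\underline k_i\ge f(e)=\dot\psi$ while $\varphi_i>0$. The other agents therefore remain saturated if their initial phases are large enough.

*Step 2: An asymmetric orbit.* Consider first
$$\dot\psi=f(e),\qquad\dot e=p-\hat\sigma(\psi).\tag{A.12}$$
Fix $\psi_-=\psi_p/2$ and take $p>\hat\sigma(\psi_-)$. The system conserves
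$$H=\tfrac12ef(e)+\Pi(\psi),\qquad\Pi(\psi)=\int_{\psi_-}^{\psi}(\hat\sigma(z)-p)\,dz.$$
The orbit from $(\psi_-,0)$ rises to the second zero $\psi_+$ of the convex function $\Pi$ and returns. Let $T$ be its period.

The rise obeys $\ddot\psi=p-\hat\sigma(\psi)$, and the fall obeys $\ddot\psi=\rho(p-\hat\sigma(\psi))$. The fall is thus the reversed rise, run $\sqrt\rho$ times faster. Consequently, the time average $\bar\psi$ equals the average over the rise and does not depend on $\rho$.

As $p\uparrow U$, the time needed to reach $\psi_p$ and the speed there converge to positive finite limits. The rest of the rise is a parabolic arc whose duration and height tend to infinity. Its mean height is two thirds of its maximum. Hence $(\bar\psi-\psi_-)/(\psi_+-\psi_-)\to2/3$. We fix $p$, independently of $\rho$, so that
$$\bar\psi>(\psi_-+\psi_+)/2.\tag{A.13}$$

*Step 3: A harmonic with a phase shift.* Let $\omega=2\pi/T$. Let $e_n$ and $g_n$ be the Fourier coefficients of $e$ and $e^-$ along this orbit, and put $\beta_n=\operatorname{Im}(e_n\overline{g_n})$. Then $\sum_n|\beta_n|<\infty$.

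Let $Z$ and $Z_-$ be the zero-mean periodic primitives of the zero-mean parts of $e$ and $e^-$. Since $f(e)=e-(\rho-1)e^-$, we have $\psi-\bar\psi=Z-(\rho-1)Z_-$. Also, $\int_0^Te^-Z_-\,dt=0$. Parseval's identity and (A.13) give
$$2T\sum_{n\ge1}\frac{\beta_n}{n\omega}=\int_0^Te^-Z\,dt=\int_0^Te^-(\psi-\bar\psi)\,dt=\frac1\rho\int_{\psi_-}^{\psi_+}(z-\bar\psi)\,dz<0.$$
Thus some $\beta_n$ is nonzero.

For $M_0(s)=s/(s^2+\Omega^2)$, define
$$R\triangleq T\sum_{n\in\mathbb Z}M_0(jn\omega)e_n\overline{g_n}=2T\sum_{n\ge1}\frac{n\omega\beta_n}{n^2\omega^2-\Omega^2}.$$
As a function of $\Omega$, this has a simple pole at each $n\omega$ with $\beta_n\neq0$. We can therefore fix $\Omega>0$, with $\Omega\notin\omega\mathbb Z$, such that $R>0$. Steps 2 and 3 are valid for every $\rho\ge1$.

*Step 4: Adding damping.* Let $\rho>1$. For $0\le\eta\le1$, put
$$M_\eta=\frac{M_0+\eta}{1+\eta M_0}=\eta+\frac{(1-\eta^2)s}{s^2+\eta s+\Omega^2},$$
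$$N(\eta)=T\sum_{n\in\mathbb Z}M_\eta(jn\omega)\,e_n\,\overline{\big(e_n-(\rho-1)g_n\big)}.$$
For $\eta>0$, we have $N(\eta)=\int_0^Tf(e)y\,dt$, where $y$ is the periodic response of $M_\eta$ to $e$.

Since $M_0(jn\omega)$ is odd in $n$, $N(0)=-(\rho-1)R$. Since $M_1=1$, $N(1)>0$. The values $M_0(jn\omega)$ are imaginary, so $|M_\eta-M_0|\le\eta(1+|M_0|^2)$ at these frequencies. Hence
$$|N(\eta)-N(0)|\le B\eta,\qquad B=\Big(1+\sup_n|M_0(jn\omega)|^2\Big)\|e\|_{L^2(0,T)}\|f(e)\|_{L^2(0,T)}.$$
Put $\eta_0=(\rho-1)R/(2B)$. The inequality $N(1)>0$ implies $\eta_0<1/2$, and
$$N(\eta_0)<0<N(1).\tag{A.14}$$

*Step 5: An exact periodic solution.* Take $G=1/(s+\varepsilon M_\eta)$. The reduced closed loop is
$$\begin{aligned}\dot\psi&=f(e),&\dot e&=p-\hat\sigma(\psi)-\varepsilon y,\\ \dot\xi_1&=\xi_2,&\dot\xi_2&=-\Omega^2\xi_1-\eta\xi_2+e,\end{aligned}\tag{A.15}$$
where $y=\eta e+(1-\eta^2)\xi_2$. Its vector field is Lipschitz, and $\dot H=-\varepsilon f(e)y$.

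For $\eta\in[\eta_0,1]$, let $F_\eta$ be the Hurwitz matrix of the $\xi$-subsystem. Let $\xi^\eta$ be the initial value of its periodic response when $\varepsilon=0$. For $\zeta\in\mathbb R^2$, start (A.15) from
$$\psi(0)=\psi_-,\qquad e(0)=0,\qquad\xi(0)=\xi^\eta+\big(I-\exp(F_\eta T)\big)^{-1}\zeta.$$

At $\varepsilon=0$, we have $e(T)=0$ and $\dot e(T)>0$. For bounded $\zeta$ and small $\varepsilon$, the error therefore has a unique zero $T_\varepsilon$ near $T$, which depends continuously on $(\varepsilon,\zeta,\eta)$. Define
$$\Phi_\varepsilon(\zeta,\eta)=\Big(\xi(0)-\xi(T_\varepsilon),\ \int_0^{T_\varepsilon}f(e)y\,dt\Big)\in\mathbb R^3.$$
This map is jointly continuous, and $\Phi_0(\zeta,\eta)=(\zeta,\,N(\eta)+O(|\zeta|))$.

Consider the box $[-\zeta_0,\zeta_0]^2\times[\eta_0,1]$ with $\zeta_0>0$ small. By (A.14), each component of $\Phi_0$ is strictly negative on the corresponding lower face and strictly positive on the upper face. The same is true of $\Phi_\varepsilon$ for small $\varepsilon>0$. The Poincaré–Miranda theorem [13] states that a continuous map with these signs has a zero in the box. At this zero, $\eta_0<\eta<1$.

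For the corresponding solution, $\xi$, $e$, and $H$ return to their initial values at time $T_\varepsilon$. Hence $\Pi(\psi(T_\varepsilon))=\Pi(\psi_-)$. Since $\psi(T_\varepsilon)$ is close to $\psi_-$ and $\Pi'(\psi_-)\ne0$, the phase also returns. The solution is periodic. It is close to the orbit of Step 2, so $\psi>0$ and $e\not\equiv0$.

*Step 6: Properties of the plant.* We have $\operatorname{Re}(s+\varepsilon M_\eta(s))\ge\varepsilon\eta$ for $\operatorname{Re}s\ge0$, and $\omega^2\operatorname{Re}G(j\omega)\to\varepsilon\eta$ as $\omega\to\infty$. Since $0<\eta<1$, the function $M_\eta$ has degree two and $G$ has degree three. Thus Assumption 1 holds, which completes (a).

Finally,
$$\frac{M_\eta-1}{M_\eta+1}=\frac{1-\eta}{1+\eta}\cdot\frac{M_0-1}{M_0+1},$$
and the last factor has modulus one on the imaginary axis. Taking $\tau=\varepsilon$ in (3) gives
$$r\le\frac{1-\eta}{1+\eta}\le1-\frac{R}{2B}(\rho-1).$$

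For each $\rho_1\in[1,2]$, choose $\Omega$ as in Step 3. The period and the rescaled orbit of (A.12) depend continuously on $\rho$. With this $\Omega$ fixed, $R$ and $B$ are therefore continuous and positive for $\rho$ near $\rho_1$. Finitely many such neighborhoods cover $[1,2]$, so we can arrange $R/(2B)\ge c>0$ throughout. Taking the minimum over the possible choices of the agent in Step 1 proves (b). □
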